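# Almost commuting graphs and their graphon limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-tuple neural networks process signals on several graphs with a common vertex set. Their theory is simplest when the adjacency matrices commute, since the graphs then share a Fourier basis. We ask whether a graph-tuple that almost commutes is close to a graph-tuple that commutes exactly. The classical theorems on almost commuting matrices do not answer this, because the matrices they produce need not be adjacency matrices.

We prove that every commuting tuple of graphons is an operator-norm limit of exactly commuting simple graphs. It follows that any fixed number of almost commuting dense graphs are close to commuting simple graphs on the same vertices. Unlike for matrices, no power law holds: there are pairs of graphs with commutator at most $\delta$ whose distance to every commuting pair of graphons is at least of order $1/\log^2(1/\delta)$. A power law does hold for Lipschitz graphons bounded away from zero.

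## 1 Introduction

Data often come with several graphs on one set of vertices. Velasco, O'Hare, Rychtenberg and Villar [21] model this with graph-tuple neural networks, whose filters are noncommutative polynomials in the shift operators. They show that these networks are stable in the operator norm and transfer along any sequence of graph-tuples converging in that norm to a tuple of graphons.

Much of signal processing with several shifts assumes that the shifts commute [6, 11]. This is the condition under which the graphs have a joint eigenbasis, so that filters become functions of a joint frequency [4]. It is therefore natural to ask where commuting tuples sit in the limit theory of [21]. *Is every commuting graphon-tuple a limit of commuting graph-tuples? If the commutators of some graphs are small, how far are they from graphs that commute?* We have not found these questions in the literature.

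The closest earlier work concerns matrices with unrestricted entries. Lin [16] proved that two almost commuting Hermitian contractions are close to commuting ones, uniformly in the dimension. Kachkovskiy and Safarov [15] obtained the optimal bound $O(\delta^{1/2})$ for a commutator of norm $\delta$. Lin's theorem fails for three matrices [7]. There are analogues for the normalized Hilbert–Schmidt norm [13], for the rank metric [10], and for permutations [1].

None of these results produces dense graphs, and the constraint on the entries is the main difficulty. Sampling or averaging a commuting graphon-tuple keeps its values in $[0,1]$ but can destroy commutativity. Truncating its joint spectral expansion keeps commutativity but can leave $[0,1]$.

**Our contributions.** We show that the commuting graphon-tuples are exactly the limits of commuting simple graphs, with no regularity assumption (Theorem 1). The main tool converts a commuting approximation in $L^2$ into a uniform one (Theorem 2). We deduce an analogue of Lin's theorem for any number of dense graphs (Theorem 3).

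We then show that the constraint on the entries changes the rate. If the approximants may be arbitrary self-adjoint operators, the distance is bounded by a power of the commutator (Lemma 13). If they must be graphons, it is not (Theorem 4), although smoothness and positivity restore a power law (Theorem 5). Section 5 gives the consequences for networks.

## 2 Preliminary definitions

**Kernels and graphons.** We work in the real Hilbert space $L^2([0,1])$, with Lebesgue measure $\mu$. A *kernel* is a bounded, measurable, symmetric function on $[0,1]^2$. We identify it with its integral operator, so products of kernels are compositions. A *graphon* is a kernel with values in $[0,1]$. We write $fg^\top$ for the function $f(x)g(y)$. Pointwise inequalities hold almost everywhere.

**Graphs.** The *$n$-cells* are the intervals $[\frac{i-1}{n},\frac in)$. A function or kernel is *$n$-step* if it is constant on $n$-cells or on products of $n$-cells, respectively. A *weighted graph* $G$ on $[n]$ is a symmetric matrix $A$ with entries in $[0,1]$. It is *simple* if $A$ is a $0/1$ matrix with zero diagonal.

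The induced graphon $W_G$ is the $n$-step kernel with values $A$. It acts as $A/n$ on $n$-step functions and as zero on their orthogonal complement.

**Norms and commutators.** The Hilbert–Schmidt norm $\|\cdot\|_{\rm HS}$ of a kernel is its $L^2$ norm. When $|K|\le1$, the cut norm satisfies $\|K\|_\square\le\|K\|_{\rm op}\le(8\|K\|_\square)^{1/2}$ [14, Appendix E]. The norm of a tuple $\vec W=(W_1,\dots,W_k)$ is the maximum of the norms of its members. Put

$$\operatorname{comm}(\vec W)=\max_{i,j}\|W_iW_j-W_jW_i\|_{\rm op}.$$

The tuple *commutes* if this is zero. For a graph-tuple $\vec G$ with matrices $A_j$, we set $\operatorname{comm}(\vec G)=\operatorname{comm}(W_{\vec G})=n^{-2}\max_{i,j}\|[A_i,A_j]\|_{\rm op}$.

## 3 Commuting graphons as limits of commuting graphs

Theorem 5 of [21] approximates a sufficiently regular graphon by weighted graphs in the Hilbert–Schmidt norm and by simple graphs in the operator norm. Our first result gives both kinds of approximation while preserving commutativity. All proofs for Sections 3 and 4 are in Appendix A.

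**Theorem 1.** *For a graphon $k$-tuple $\vec W$ the following are equivalent.*

1. *$\vec W$ commutes.*
2. *There are commuting tuples $\vec G^{(n)}$ of weighted graphs on $[n]$, $n\ge1$, with $\|W_{\vec G^{(n)}}-\vec W\|_{\rm HS}\to0$.*
3. *There are commuting tuples $\vec G^{(n)}$ of simple graphs on $[n]$, $n\ge1$, with $\|W_{\vec G^{(n)}}-\vec W\|_{\rm op}\to0$.*

The proof first uses a small rotation to move each connected component of $\vec W$ away from the values $0$ and $1$. It then replaces the component by a commuting step tuple, which is finally realized by simple graphs. The middle step needs uniform control of the entries, and the next theorem supplies it.

**Theorem 2.** *For each $k$ there are $C,\varepsilon_0>0$ with the following property. Let $\vec U$ be a $k$-tuple of step kernels with $|U_j|\le1$. Suppose $\|\vec U-\vec S\|_{\rm HS}<\varepsilon\le\varepsilon_0$ for a commuting tuple $\vec S$ of self-adjoint operators. Then there are an integer $n$, a union $\Omega$ of $n$-cells, and commuting $n$-step kernels $Z_1,\dots,Z_k$ vanishing outside $\Omega^2$, such that*

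$$\mu(\Omega)\ge1-C\varepsilon^{2/3},\qquad |Z_j-U_j|\le C\varepsilon^{1/3}\log(1/\varepsilon)\quad\text{on }\Omega^2.$$

The constants do not depend on the number of steps of $\vec U$.

## 4 Almost commuting graphs

**Theorem 3.** *For every $k$ and $\varepsilon>0$ there is $\delta>0$ such that the following hold.*

1. *For every $n$ and every $k$-tuple $\vec G$ of simple graphs on $[n]$ with $\operatorname{comm}(\vec G)\le\delta$, there is a commuting tuple $\vec G'$ of simple graphs on $[n]$ with $\|W_{\vec G}-W_{\vec G'}\|_{\rm op}\le\varepsilon$.*
2. *Every graphon $k$-tuple with $\operatorname{comm}(\vec W)\le\delta$ is within $\varepsilon$ of a commuting graphon-tuple in the operator norm.*

By analogy with [15], one might expect $\delta$ to be polynomial in $\varepsilon$. The next theorem rules this out. It also shows that the Hilbert–Schmidt norm cannot be used in the conclusion.

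**Theorem 4.** *Let $d\ge5$ be odd and let $n=2^d$.*

1. *There is a pair $\vec G$ of simple graphs on $[n]$ with $\operatorname{comm}(\vec G)\le\sqrt{8/n}$ such that every commuting pair of graphons $\vec Z$ satisfies*
$$\|W_{\vec G}-\vec Z\|_{\rm op}\ge\frac1{64d^2}.$$
2. *There is a pair of simple graphs on $[n]$ with commutator at most $1/n$ whose Hilbert–Schmidt distance to every commuting pair of graphons is at least $1/8$.*

By part 1, for $k\ge2$ and small $\varepsilon$, Theorem 3 requires $\delta\le\exp(-c/\sqrt\varepsilon)$, with $c>0$ absolute. By part 2, the commuting graphs cannot always be reached by editing $o(n^2)$ edges.

The graphs in part 1 are two copies of the majority graph on the cube. A substantial part of their Hilbert–Schmidt norm comes from exponentially small eigenvalues. An arbitrary operator can discard these eigenvalues at negligible cost in the operator norm. A graphon cannot, because $d$ large eigenvalues and their eigenvectors, together with the constraint $0\le Z\le1$, determine the whole graph.

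**Theorem 5.** *Let $W_1,\dots,W_k$ be $L$-Lipschitz graphons with $W_j\ge c>0$. There is a commuting graphon-tuple $\vec Z$ with*

$$\|\vec W-\vec Z\|_{\rm HS}\le C(k,L,c)\,\operatorname{comm}(\vec W)^{1/5^k}.$$

## 5 Transferability to commuting graph-tuples

A network $\Phi(\vec H,\vec T)$ in the sense of [21] has layers

$$z_b=\operatorname{ReLU}\Big(\sum_a h^{(\ell)}_{b,a}(T_1,\dots,T_k)\,x_a\Big),$$

where the $h^{(\ell)}_{b,a}$ are noncommutative polynomials. For a graph-tuple on $[n]$ we use $T_j=A_j/n$. Signals carry the norm $\|f\|_*=\max_a\|f_a\|$.

For $h=\sum_\alpha c_\alpha X^\alpha$, put $C(h)=\sum|c_\alpha|$ and $C'(h)=\sum|\alpha||c_\alpha|$, where $|\alpha|$ is the length of the word. Call $\vec H$ *normalized* if $\sum_aC(h^{(\ell)}_{b,a})\le1$ for all $\ell,b$, and set $\Gamma(\vec H)=\sum_\ell\max_b\sum_aC'(h^{(\ell)}_{b,a})$. For normalized $\vec H$ and tuples of contractions, [21, Corollary 3] gives

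$$\|\Phi(\vec H,\vec T)f-\Phi(\vec H,\vec T')f\|_*\le\Gamma(\vec H)\,\|\vec T-\vec T'\|_{\rm op}\|f\|_*.\tag{1}$$

**Corollary 6.**

1. *The commuting tuple $\vec G'$ of Theorem 3 satisfies $\|\Phi(\vec H,\vec G)f-\Phi(\vec H,\vec G')f\|_*\le\varepsilon\,\Gamma(\vec H)\|f\|_*$ for all normalized networks and all signals.*
2. *Let $\vec G$ be the pair of Theorem 4(1), and take the one-layer network with the four filters $\pm X_1,\pm X_2$. Its transfer to any commuting pair of weighted graphs on $[n]$ has error at least $1/(128d^2)$ on some unit signal.*

Part 1 follows from (1). Part 2 follows from Theorem 4 and the identity $t=\operatorname{ReLU}(t)-\operatorname{ReLU}(-t)$.

Thus all networks on an almost commuting tuple transfer to one tuple of graphs with a joint Fourier basis. The error cannot be bounded by any power of the commutator.

## 6 Conclusions

Commuting graphon-tuples are exactly the limits of commuting graph-tuples, and commutativity of dense graphs is stable in the operator norm. In the worst case this stability is at best logarithmic, in contrast with the square-root law for pairs of matrices. Our proof of Theorem 3 uses compactness and gives no explicit $\delta$. We do not know whether $\delta=\exp(-\varepsilon^{-O(1)})$ suffices.

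## Appendix A. Proofs

### A.1 Proof of Theorem 2 (uniform correction)

We dilate $\vec U$ to a commuting tuple, spread the new dimensions randomly over the vertices, and clip the few large entries. Clipping creates a much smaller error, so we repeat. The dilation is a weighted variant of one in [8]. The scheme of randomizing, clipping and iterating comes from de Leeuw, Kahane and Katznelson [9].

In this subsection, implied constants depend only on $k$.

**Lemma 7.** *Let $u$ be uniform on the unit sphere of $\mathbb R^m$. Let $\|p\|\le1$, and let $D$ be symmetric with $\operatorname{tr}D=0$ and $\|D\|_{\rm HS}\le1/4$. Then $\mathbb E e^{\sqrt m\langle p,u\rangle}\le2$ and $\mathbb E e^{m\langle u,Du\rangle}\le2$.*

*Proof.* Write a standard Gaussian vector as $g=Ru$, where $R$ is independent of $u$ and $\mathbb ER^2=m$. Since $\mathbb ER^{2i}\ge m^i$, the even moments of $\sqrt m\langle p,u\rangle$ are at most those of $\langle p,g\rangle$. The odd moments vanish, so the first expectation is at most $e^{1/2}$.

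If $a_i$ are the eigenvalues of $D$, Jensen's inequality bounds the second expectation by

$$\mathbb Ee^{\langle g,Dg\rangle}=\prod_i(1-2a_i)^{-1/2}\le e^{\sum_i(a_i+2a_i^2)}\le e^{1/8}.\qquad\square$$

**Lemma 8.** *Let $q=8(k+1)$ and let $\varepsilon>0$ be sufficiently small in terms of $k$. Let $\Omega$ be a union of $n$-cells with $\mu(\Omega)\ge3/4$. Let $\vec U,\vec S$ be $n$-step tuples supported on $\Omega^2$ such that $|U_j|\le2$, $\vec S$ commutes, and $\|\vec U-\vec S\|_{\rm HS}\le\varepsilon$.*

*Then there are a union of $n$-cells $\Omega'\subseteq\Omega$ and $qn$-step tuples $\vec U',\vec S'$ supported on $\Omega'^2$ such that $\vec S'$ commutes and*

$$\mu(\Omega\setminus\Omega')\le k\varepsilon^{2/3},\qquad |U'_j-U_j|=O\big(\varepsilon^{1/3}\log(1/\varepsilon)\big)\ \text{on }\Omega'^2,\qquad \|\vec U'-\vec S'\|_{\rm HS}\le\varepsilon^2.$$

*Proof.* Put $\sigma=\varepsilon^{1/3}$ and $R_j=U_j-S_j$. Let $B$ be the set of $x$ with $\|R_j(x,\cdot)\|>\sigma^2$ for some $j$. Markov's inequality gives $\mu(B)\le k\sigma^2$. Set $\Omega'=\Omega\setminus B$, so that $\mu(\Omega')\ge1/2$. Let $E$ and $E'$ be the spaces of $n$-step functions supported on $\Omega$ and $\Omega'$.

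*Step 1: a commuting dilation.* Let $e_0,\dots,e_k$ be the standard basis of $\mathbb R^{k+1}$, and define

$$e=\sqrt{1-k\sigma^2}\,e_0+\sigma\sum_{j=1}^ke_j,\qquad \xi_a=\frac{e_a}{\langle e_a,e\rangle}=e+\zeta_a .$$

Then $\|e\|=1$ and $\zeta_a\perp e$. Also $\|\zeta_0\|=O(\sigma)$, and $\|\zeta_j\|\le\|\xi_j\|=1/\sigma$ for $j\ge1$. On $E\otimes\mathbb R^{k+1}$ put

$$\hat S_j=S_j\otimes\xi_0\xi_0^\top+R_j\otimes\xi_j\xi_j^\top .$$

These operators commute, because the $S_j$ commute and the $\xi_a$ are pairwise orthogonal.

Identify $E'$ with $E'\otimes e$, and let $F$ be its orthogonal complement. For $f\in E'$,

$$\hat S_j(f\otimes e)=U_jf\otimes e+U_jf\otimes\zeta_0+R_jf\otimes(\zeta_j-\zeta_0).$$

Hence the compression of $\hat S_j$ to $E'$ has kernel $U_j|_{\Omega'^2}$. The block from $E'$ to $F$ is $f\mapsto\int_{\Omega'}f(x)p_{j,x}\,dx$, where

$$p_{j,x}=(1_BU_j(x,\cdot))\otimes e+U_j(x,\cdot)\otimes\zeta_0+R_j(x,\cdot)\otimes(\zeta_j-\zeta_0).$$

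For $x\in\Omega'$, each of the three terms has norm $O(\sigma)$.

Let $D_j$ be the compression of $\hat S_j$ to $F$. The operator

$$\hat S_j-U_j\otimes ee^\top=U_j\otimes(\xi_0\xi_0^\top-ee^\top)+R_j\otimes(\xi_j\xi_j^\top-\xi_0\xi_0^\top)$$

has Hilbert–Schmidt norm $O(\sigma+\varepsilon/\sigma^2)=O(\sigma)$. The compression of $U_j\otimes ee^\top$ to $F$ is $U_j|_{B^2}$, whose Hilbert–Schmidt norm is at most $2\mu(B)$. Thus $\|D_j\|_{\rm HS}=O(\sigma)$.

*Step 2: removing traces.* Split each cell of $\Omega'$ into $4(k+1)$ equal intervals, obtaining $I_1,\dots,I_m$. Then $m\ge2(k+1)n\ge2\dim F$. Add to $F$ an orthogonal summand of dimension $r=m-\dim F$, on which $\hat S_j$ acts as the scalar $-\operatorname{tr}(D_j)/r$.

The tuple still commutes. By Cauchy–Schwarz, the new block has Hilbert–Schmidt norm at most $\|D_j\|_{\rm HS}$. Keeping the same notation for the enlarged objects, we have

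$$\dim F=m,\qquad \operatorname{tr}D_j=0,\qquad \|D_j\|_{\rm HS}=O(\sigma).$$

*Step 3: a random embedding.* Let $\psi_z$ equal $\sqrt{m/\mu(\Omega')}$ on the left half of $I_z$, its negative on the right half, and zero elsewhere. These $qn$-step functions are orthonormal, orthogonal to $E'$, and bounded by $\sqrt{2m}$.

Choose a Haar-random orthonormal basis $h_1,\dots,h_m$ of $F$. Let $V:E'\oplus F\to L^2([0,1])$ be the isometry that fixes $E'$ and sends $h_z$ to $\psi_z$. The kernels $S'_j=V\hat S_jV^\top$ are $qn$-step, are supported on $\Omega'^2$, and commute. For $x\in I_z$ and $y\in I_w$, the difference $\Delta_j=S'_j-U_j$ is

$$\Delta_j(x,y)=\psi_w(y)\langle p_{j,x},h_w\rangle+\psi_z(x)\langle p_{j,y},h_z\rangle+\psi_z(x)\psi_w(y)\langle h_z,D_jh_w\rangle .$$

If $z\ne w$, then $2\langle h_z,D_jh_w\rangle=\langle u_+,D_ju_+\rangle-\langle u_-,D_ju_-\rangle$, where each of $u_\pm=(h_z\pm h_w)/\sqrt2$ is uniform on the sphere. So in every case $\Delta_j(x,y)$ is a sum of at most four terms, each $O(\sigma)$ times a variable covered by Lemma 7. Applying that lemma with both signs and using convexity, we obtain $\kappa=\kappa(k)$ with

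$$\mathbb E\exp\big(|\Delta_j(x,y)|/(\kappa\sigma)\big)\le4\qquad(x,y\in\Omega').$$

*Step 4: clipping.* Let $t=4\kappa\sigma\log(1/\varepsilon)$. Set $U'_j=U_j+\max(-t,\min(t,\Delta_j))$ on $\Omega'^2$, and zero elsewhere. Since $s_+^2\le2e^s$ for all real $s$,

$$\mathbb E\sum_j\|U'_j-S'_j\|_{\rm HS}^2=\sum_j\iint_{\Omega'^2}\mathbb E(|\Delta_j|-t)_+^2\le8k\kappa^2\sigma^2\varepsilon^4\le\varepsilon^4 .$$

Some choice of the basis therefore satisfies all the claims. $\square$

*Proof of Theorem 2.* The $S_j$ are commuting compact self-adjoint operators, so they have a common orthonormal eigenbasis. Truncate their expansions to finitely many eigenfunctions. Replace these by nearby orthonormal step functions, obtained by approximation and Gram–Schmidt. This preserves commutativity and the strict inequality $\|\vec U-\vec S\|_{\rm HS}<\varepsilon$. We may thus assume that both tuples are $n_0$-step.

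Starting from $[0,1]$, apply Lemma 8 repeatedly with $\varepsilon_i=\varepsilon^{2^i}$. The total measure removed is $O(\varepsilon^{2/3})$. On the remaining set, the total change of each $U_j$ is $O(\varepsilon^{1/3}\log(1/\varepsilon))$. For small $\varepsilon_0$, the hypotheses $\mu(\Omega)\ge3/4$ and $|U_j|\le2$ therefore persist.

After $i$ rounds the kernels are $q^in_0$-step. An $n$-step kernel satisfies $\|K\|_\infty\le n\|K\|_{\rm HS}$, so

$$\|\vec U^{(i)}-\vec S^{(i)}\|_\infty\le q^in_0\,\varepsilon^{2^i}.$$

This is below $\varepsilon$ for some finite $i$. Take $\vec Z=\vec S^{(i)}$. $\square$

### A.2 Proof of Theorem 1 (limits of commuting graphs)

To apply Theorem 2 we need room between the graphons and the values $0$ and $1$. Adding a constant can destroy commutativity. Adding a multiple of $\varphi\varphi^\top$, for a Perron eigenfunction $\varphi$, is not enough either, since $\varphi$ may have infimum zero. We combine the latter with a rotation.

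**Lemma 9.** *Suppose a commuting graphon-tuple has a bounded common eigenfunction $\varphi>0$. Then it is a uniform limit of commuting tuples, each taking values in $[c,1-c]$ for some $c>0$.*

*Proof.* Normalize $\|\varphi\|=1$. Replace $W_j$ by $(1-2\eta)W_j+\eta\varphi\varphi^\top/\|\varphi\|_\infty^2$, with $\eta>0$ small. We may then assume that $0\le W_j\le1-\eta$ and $W_j\varphi=\lambda_j\varphi$ with $\lambda_j>0$.

Choose $\tau>0$ so that $B=\{\varphi<\tau\}$ has $\mu(B)<\min_j\lambda_j$, and put $a=2/\tau$. The operator $K=1_B\varphi^\top-\varphi1_B^\top$ is skew-symmetric, so $O_s=e^{sK}$ is orthogonal. The series for $O_s-I$ converges uniformly as a function on $[0,1]^2$. Hence

$$\varphi_s=O_s\varphi,\qquad \chi_s=O_s1_B,\qquad Z_{j,s}=O_s(W_j+2as\,\varphi\varphi^\top)O_s^\top$$

depend smoothly on $s$ in the uniform norm. For each $s$ the $Z_{j,s}$ commute, and $Z_{j,s}\varphi_s=(\lambda_j+2as)\varphi_s$.

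Since $K=O_sKO_s^\top=\chi_s\varphi_s^\top-\varphi_s\chi_s^\top$, differentiation gives

$$\frac{d}{ds}Z_{j,s}=[K,Z_{j,s}]+2a\varphi_s\varphi_s^\top=g_{j,s}\varphi_s^\top+\varphi_sg_{j,s}^\top,$$

where $g_{j,s}=(\lambda_j+2as)\chi_s-Z_{j,s}\chi_s+a\varphi_s$.

On $B$ we have $g_{j,0}\ge\lambda_j-\mu(B)>0$. Off $B$ we have $g_{j,0}\ge a\tau-1=1$. Thus there is $\gamma>0$ such that $g_{j,s}\ge\gamma$ for all $j$ and all small $s$. Moreover, for small $s>0$,

$$\varphi_s=(1-s\langle1_B,\varphi\rangle)\varphi+s1_B+O(s^2)\ge s/2.$$

Integrating the derivative gives $Z_{j,s}\ge\gamma s^2/2$. Finally, $Z_{j,s}\to W_j$ uniformly, so $Z_{j,s}\le1-\eta/2$ for small $s$. $\square$

**Lemma 10.** *Let $T_1,\dots,T_k$ be commuting symmetric $r\times r$ matrices with rational entries in $(0,1)$. As $N\to\infty$ through multiples of a fixed integer, there are commuting simple graphs on $[r]\times\mathbb Z_N^k$ whose adjacency matrices satisfy*

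$$\|A_j-T_j\otimes J^{\otimes k}\|_{\rm op}=o(N^k).$$

*Here $J$ is the $N\times N$ all-ones matrix.*

*Proof.* Take $N$ even and such that $\rho N$ is an even integer for every entry $\rho$ of every $T_j$. For each such $\rho$, choose uniformly $\rho N/2$ of the pairs $\{\pm s\}$ with $0<s<N/2$. Let $C_\rho$ be the adjacency matrix of the resulting circulant graph. It is simple and $\rho N$-regular.

Each nontrivial eigenvalue of $C_\rho$ is a sum of bounded numbers sampled without replacement, and has mean $O(1)$. Hoeffding's inequality and a union bound give a choice with $\|C_\rho-\rho J\|_{\rm op}=O(\sqrt{N\log N})$.

Define the $(a,b)$ block of $A_j$ to be the tensor product with $C_{T_j(a,b)}$ in position $j$ and $J$ in every other position. Then $A_j$ is simple and satisfies the norm estimate. Since $C_\rho J=JC_\rho=\rho NJ$, for $i\ne j$ we have

$$A_iA_j=N^k(T_iT_j)\otimes J^{\otimes k}=A_jA_i.\qquad\square$$

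*Proof of Theorem 1.* Each of (2) and (3) implies (1), by continuity of multiplication. For the converse, call a tuple *elementary* if it has the following form:

- There are finitely many disjoint measurable sets, grouped into families, and the sets within a family have equal positive measure.
- On products of sets from one family, the kernels are constant. Their values form commuting rational matrices with entries in $(0,1)$.
- The kernels vanish elsewhere.

*Elementary tuples satisfy (2) and (3).* Assign an $n$-cell to a set if that set covers more than half of the cell. As $n\to\infty$, the cells assigned to a set approximate it in measure. After discarding $o(n)$ cells, every set in a given family has exactly $N^k$ cells, with $N$ admissible in Lemma 10. Leave all other vertices isolated.

Using the matrices $T_j\otimes J^{\otimes k}$ on each family proves (2). Using the matrices $A_j$ of Lemma 10 proves (3).

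*Elementary tuples are dense among commuting tuples in the Hilbert–Schmidt norm.* Let $\vec W$ commute and put $M=\sum_jW_j$. We use two standard facts about bounded nonnegative kernels [3, Lemmas 5.15 and 5.17]. First, there are countably many disjoint sets $\Omega_i$ of positive measure such that $M$ vanishes outside $\bigcup\Omega_i^2$ and is irreducible on each $\Omega_i$. Second, the top eigenvalue of an irreducible kernel is positive and simple, with a positive eigenfunction.

Since $0\le W_j\le M$, every $W_j$ is block diagonal for this decomposition. At arbitrarily small cost we keep finitely many blocks and treat each separately. After normalizing the measure, identify a block with $[0,1]$ by a measure-preserving isomorphism.

The top eigenfunction $\varphi=M\varphi/\|M\|_{\rm op}$ of the block is bounded. Each $W_j$ commutes with $M$ and so preserves the span of $\varphi$. By Lemma 9 we may assume that $c\le W_j\le1-c$.

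Average $\vec W$ over a fine grid to get $\vec U$, and apply Theorem 2 with $\vec S=\vec W$. For sufficiently fine grids, the resulting commuting step tuple is arbitrarily close to $\vec W$ in $L^2$ and has values in $(0,1)$ on $\Omega^2$.

Its matrices of values on $\Omega^2$ have the form $O\Lambda_jO^\top$, with $O$ special orthogonal and $\Lambda_j$ diagonal. Rational matrices are dense in the special orthogonal group, by the Cayley transform. Replacing $O$ by a nearby rational orthogonal matrix and the $\Lambda_j$ by nearby rational diagonal matrices gives an elementary tuple.

Properties (2) and (3) are preserved under Hilbert–Schmidt limits, which completes the proof. $\square$

### A.3 Proof of Theorem 3 (stability)

We need the compactness theorem of Lovász and Szegedy [17] in a labelled form for tuples. We recall their argument.

**Lemma 11.** *Every sequence of graph $k$-tuples has a subsequence which, after reordering the vertices of each tuple, converges in the operator norm to a graphon-tuple.*

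*Proof.* By the weak regularity lemma [12], each tuple has nested vertex partitions $\mathcal P_1,\mathcal P_2,\dots$ such that averaging over $\mathcal P_m$ changes each of its $k$ graphons by at most $1/m$ in cut norm. Allowing empty classes, we may assume that each class of $\mathcal P_{m-1}$ splits into a number of classes depending only on $m$ and $k$. Order the vertices so that all classes are intervals.

Pass to a diagonal subsequence along which all interval endpoints and all densities between classes converge. The level-$m$ averages then converge in $L^1$ to a tuple $\vec W^{(m)}$. These tuples form a bounded martingale, so they converge in $L^1$ to a graphon-tuple $\vec W$. The triangle inequality gives convergence of the subsequence to $\vec W$ in cut norm, and hence in operator norm. $\square$

*Proof of Theorem 3.* Suppose (1) fails for some $\varepsilon$. Then there are tuples of simple graphs whose commutators tend to zero, each at distance more than $\varepsilon$ from all commuting simple tuples on its vertex set. Their orders $n$ tend to infinity, since a nonzero integer commutator gives $\operatorname{comm}(\vec G)\ge n^{-2}$.

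By Lemma 11, we may assume that they converge to some $\vec W$, which must commute. Theorem 1 gives commuting simple tuples of the same orders that also converge to $\vec W$. This is a contradiction.

For (2), apply Theorem 1 with $k=1$ to each graphon separately. This approximates $\vec W$ arbitrarily well by tuples of simple graphs. Now use (1) with $\varepsilon/2$, and halve the resulting $\delta$. $\square$

### A.4 Proof of Theorem 4 (lower bounds)

Write $d=2m+1$ and $N=n/2=4^m$, so that $N\ge16$. Identify the $n$-cells with the points of $\{\pm1\}^d$, and let

$$M(x,y)=\operatorname{sign}\langle x,y\rangle.$$

The characters $\chi_S(x)=\prod_{l\in S}x_l$ are eigenfunctions of $M$. The eigenvalues $\lambda_S$ are the Fourier coefficients of majority [18, Theorem 5.19]. They vanish when $|S|$ is even, and

$$\lambda_S=(-1)^j\,4^{-m}\binom{2m}{m}\binom mj\Big/\binom{2m}{2j}\qquad\text{when }|S|=2j+1.$$

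Let $P$ be the step kernel with eigenvalues $\operatorname{sign}\lambda_S=\sin(\pi|S|/2)$ on the same characters.

For $b:\{\pm1\}^d\to\{\pm1\}$ with $b(-x)=b(x)$, set $M'=bMb$ and $P'=bPb$, where $b$ acts by multiplication. This operation is Seidel switching [20]. All four operators annihilate even functions.

**Lemma 12.**

1. *Every nonzero $\lambda_S$ has $|\lambda_S|\ge(Nd)^{-1/2}$, and $|P(x,y)|=\sqrt N$ everywhere.*
2. *For some $b$ we have $\|[M,M']\|_{\rm op}\le8/\sqrt N$ and $\|[P,P']\|_{\rm HS}\ge\sqrt N$.*

*Proof.* (1) Expanding factorials and using $\binom{2j}{j}\ge4^j/\sqrt{4j+1}$ gives

$$\lambda_S^2=16^{-m}\,\frac{\binom{2m}{m}}{\binom{2m}{2j}}\binom{2j}{j}\binom{2m-2j}{m-j}\ge\frac{4^{-m}}{\sqrt{(4j+1)(4m-4j+1)}}\ge\frac1{Nd}.$$

Also $P(x,y)=\operatorname{Im}\prod_l(1+\mathrm i\,x_ly_l)=2^{d/2}\sin(\pi\langle x,y\rangle/4)$. This has modulus $\sqrt N$ because $\langle x,y\rangle$ is odd.

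(2) Choose $b$ uniformly and independently on the $N$ antipodal pairs. When $|S|$ and $|T|$ are odd, $\langle\chi_S,b\chi_T\rangle$ is an average of $N$ independent signs. Since $\sum_S\lambda_S^2=1$,

$$\mathbb E\|MbM\|_{\rm HS}^2=\sum_{S,T}\lambda_S^2\lambda_T^2\,\mathbb E\langle\chi_S,b\chi_T\rangle^2=\frac1N.$$

Thus $\|[M,M']\|_{\rm op}\le2\|MbM\|_{\rm HS}\le8/\sqrt N$, except with probability at most $1/16$.

On the $N$-dimensional space of odd functions, $P$ and $P'$ are orthogonal involutions. Therefore

$$\|[P,P']\|_{\rm HS}^2=2N-2Y,\qquad\text{where } Y=\operatorname{tr}\big((Pb)^4\big)\ge-N.$$

The trace $Y$ is the average of $P(x,y)P(y,z)P(z,w)P(w,x)\,b(x)b(y)b(z)b(w)$ over four independent uniform points. Its expectation over $b$ receives contributions only when their antipodal classes pair up, which has probability at most $3/N^2$. By part (1), $\mathbb EY\le3$.

Markov's inequality applied to $Y+N$ gives

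$$\mathbb P(Y\ge N/2)\le\frac{N+3}{3N/2}\le\frac{19}{24}.$$

Since $\frac{19}{24}+\frac1{16}<1$, some $b$ has both properties. $\square$

*Proof of Theorem 4.* Fix $b$ as in Lemma 12, and let $J$ now denote the constant kernel $1$.

(1) Put $W_1=(J-M)/2$ and $W_2=(J-M')/2$. These graphons are induced by simple graphs. Since $JM=JM'=0$, their commutator is $[M,M']/4$, of norm at most $2/\sqrt N=\sqrt{8/n}$. Let $\vec Z$ be any commuting pair of graphons.

We first bound the Hilbert–Schmidt distance from below. For self-adjoint Hilbert–Schmidt operators $X,X'$ and a Lipschitz function $f$,

$$\|f(X)-f(X')\|_{\rm HS}\le\operatorname{Lip}(f)\|X-X'\|_{\rm HS}.$$

Indeed, if $(u_i)$ and $(v_j)$ are eigenbases with eigenvalues $\alpha_i$ and $\beta_j$, the square of the left side is $\sum_{i,j}(f(\alpha_i)-f(\beta_j))^2\langle u_i,v_j\rangle^2$.

Take $\gamma=1/(2\sqrt{Nd})$ and $f(t)=\max(-1,\min(1,t/\gamma))$. Lemma 12(1) gives $f(W_1)=J-P$ and $f(W_2)=J-P'$. The contractions $f(Z_1)$ and $f(Z_2)$ commute, so

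$$\sqrt N\le\|[f(W_1),f(W_2)]\|_{\rm HS}\le2\sum_{j=1}^2\|f(W_j)-f(Z_j)\|_{\rm HS}\le\frac4\gamma\|\vec W-\vec Z\|_{\rm HS}.\tag{2}$$

Hence $\|\vec W-\vec Z\|_{\rm HS}^2\ge1/(64d)$.

We now use the constraint on the entries, following Chow's argument [5] that a threshold function is determined by its Fourier coefficients of degree at most one. Where $\langle x,y\rangle>0$ we have $W_1=0$, and elsewhere $W_1=1$. Since $0\le Z_1\le1$ and $|\langle x,y\rangle|\ge1$, it follows that

$$(Z_1-W_1)^2\le|Z_1-W_1|\le\langle x,y\rangle(Z_1-W_1)$$

pointwise. Integrating gives

$$\|Z_1-W_1\|_{\rm HS}^2\le\sum_{l=1}^d\big\langle\chi_{\{l\}},(Z_1-W_1)\chi_{\{l\}}\big\rangle\le d\,\|Z_1-W_1\|_{\rm op}.$$

The same argument with the functions $b\chi_{\{l\}}$ applies to $Z_2-W_2$. Therefore $\|\vec W-\vec Z\|_{\rm op}\ge1/(64d^2)$.

(2) The sign $s=P(x,x)/\sqrt N$ does not depend on $x$. By Lemma 12(1), the graphons $(J-sP/\sqrt N)/2$ and $(J-sP'/\sqrt N)/2$ are induced by simple graphs. Their commutator is $[P,P']/(4N)$, of norm at most $1/n$. Inequality (2) holds for this pair with $\gamma=1/(2\sqrt N)$, and gives a distance of at least $1/8$. $\square$

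### A.5 Proof of Theorem 5 (Lipschitz graphons)

We first ignore the constraint on the entries. The argument is the usual splitting at spectral gaps, as in [19]. The Hilbert–Schmidt bound takes the place of a bound on the dimension.

**Lemma 13.** *Let $U_1,\dots,U_k$ be self-adjoint operators on a real Hilbert space, with $\|\vec U\|_{\rm HS}\le1$ and $\operatorname{comm}(\vec U)\le\delta$. There is a commuting tuple $\vec S$ of compact self-adjoint operators with $\|\vec U-\vec S\|_{\rm op}\le C_k\delta^{1/5^{k-1}}$.*

*Proof.* We use induction on $k$. The cases $k=1$, $\delta=0$ and $\delta\ge1$ are trivial. Put $\tau=\delta^{1/5}$.

At most $\tau^{-2}$ eigenvalues of $U_1$ have modulus at least $\tau$. So each interval $\pm[i\tau,(i+1)\tau]$, for $1\le i\le\lceil1/\tau\rceil$, contains a spectral gap of length at least $\tau^3/2$. Cutting at these gaps splits the spectrum into $O(1/\tau)$ clusters of diameter at most $4\tau$. Let $\Pi_a$ be their spectral projections.

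If $\Pi$ projects onto the spectrum above one of the gaps, then $X=\Pi U_j(I-\Pi)$ satisfies $\|U_1X-XU_1\|_{\rm op}\le\delta$. The standard bound for Sylvester equations with spectra in separated half-lines [2, §VII.2] gives $\|[\Pi,U_j]\|_{\rm op}=\|X\|_{\rm op}\le2\delta/\tau^3$. Each $\Pi_a$ is a difference of two such projections, so

$$\Big\|U_j-\sum_a\Pi_aU_j\Pi_a\Big\|_{\rm op}\le\sum_a\|[\Pi_a,U_j]\|_{\rm op}=O(\delta/\tau^4)=O(\tau).$$

On each cluster, replace $U_1$ by a scalar within $4\tau$ of it, taking zero on the central cluster. The compressions of $U_2,\dots,U_k$ to each cluster have Hilbert–Schmidt norm at most one and commutators $O(\tau)$. Apply the induction hypothesis to them and take the direct sum. $\square$

*Proof of Theorem 5.* Implied constants may depend on $k,L,c$. We may assume that $\delta=\operatorname{comm}(\vec W)$ is positive and small. Let $\vec S$ be given by Lemma 13, and put $\gamma=C_k\delta^{1/5^{k-1}}$.

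Averaging over $r$-cells approximates $W_j$ within $O(1/r)$ in Hilbert–Schmidt norm by an operator of rank at most $r$. The singular values of $W_j$ therefore satisfy $\sum_{i>r}s_i^2=O(r^{-2})$, and so $s_{2r}=O(r^{-3/2})$. Choose $r=\Theta(\gamma^{-2/3})$ with $s_{2r}\le\gamma$.

Let $W'_j$ retain the $2r$ eigenvalues of $W_j$ of largest modulus. Let $S'_j$ retain the eigenvalues of $S_j$ of modulus greater than $2\gamma$. By Weyl's inequality there are fewer than $2r$ of these. The $S'_j$ commute, since each is a function of $S_j$. The difference $W'_j-S'_j$ has rank at most $4r$ and operator norm at most $4\gamma$. Hence

$$\|\vec W-\vec S'\|_{\rm HS}\le O(1/r)+8\gamma\sqrt r=O(\gamma^{2/3}).$$

Apply Theorem 2 to $\vec S'$ and a fine step average $\vec U$ of $\vec W$, with $\varepsilon=\Theta(\gamma^{2/3})$. It gives commuting kernels within $t=O(\gamma^{2/9}\log(1/\gamma))$ of $\vec U$ on $\Omega^2$ and zero elsewhere, where $1-\mu(\Omega)=O(\gamma^{4/9})$.

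For small $\delta$ we have $t\le c$, so these kernels take values in $[0,1+t]$. Dividing by $1+t$ gives a commuting graphon-tuple $\vec Z$ with

$$\|\vec W-\vec Z\|_{\rm HS}=O\big(\gamma^{2/9}\log(1/\gamma)\big)=O(\gamma^{1/5})=O\big(\delta^{1/5^k}\big).\qquad\square$$
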